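\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\gp}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\okay}{\mathit{okay}}
\newcommand{\on}{\mathit{on}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\NPpoly}{\mathrm{NP/poly}}
\newcommand{\UPcoUP}{\mathrm{UP}\cap\mathrm{coUP}}

\title{Translating Social Logic Programs without Aggregates:\\ When Is Disjunction Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Social Logic Programming, due to Buccafurri and Caminiti, lets the rules of an agent depend on nested groups of other agents. Its main theorem asserts a one-to-one translation into non-disjunctive logic programs with aggregates. We show that this translation does not preserve the semantics as defined, and we replace it, for ground programs, by one-to-one translations that use no aggregates. Every collection of programs can be translated in polynomial time into a disjunctive program. If all but $k$ nodes of each nesting tree lie on two root-to-leaf paths, a tight normal program of size $N^{O(k+1)}$ suffices, where $N$ is the input size. This program is computed by a randomized algorithm with exponentially small error, and deterministically for $k=0$. The restriction is optimal unless $\coNP\subseteq\NPpoly$: a class of nesting trees closed under node deletion admits polynomial-size translations into non-disjunctive programs with stratified aggregates only if $k$ is bounded on it. For each fixed $k\ge5$, the randomness can be removed if and only if bipartite Exact Matching is in $\UPcoUP$.
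\end{abstract}

\section{Introduction}

A decision often depends on whether a suitable group of people can be found. Counting the people who have each required quality may not settle the matter, because all the qualities have to be present in one group of limited size.

\emph{Social Logic Programming} (SOLP) \cite{BC08} expresses such decisions. Each agent is a logic program, and rule bodies may contain \emph{social conditions}. These ask for a group of other agents with given properties, for subgroups of that group, and so on. The intended models of a collection of programs are called \emph{social models}. This paper studies how they can be obtained as the stable models of a single program. An example shows where the difficulty lies.

\begin{example}\label{ex:panel}
A chairperson convenes a panel if at most three volunteers can be chosen so as to include two lawyers, one of them senior, and two engineers, one of them certified:
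\[
\begin{array}{rl}
\mathit{convene}\leftarrow[1,3]\{\mathit{volunteer},&[2,3]\{\mathit{lawyer},[1,3]\{\mathit{senior}\}\},\\
&[2,3]\{\mathit{engineer},[1,3]\{\mathit{certified}\}\}\}.
\end{array}
\]
Suppose that the volunteers are two senior lawyers and two certified engineers, and that nobody has both professions. Each of the two requirements can be met, but no panel of three meets both.
\end{example}

The main theorem of Buccafurri and Caminiti \cite[Section~4]{BC08} states that the social models of any collection correspond one-to-one to the stable models of a certain non-disjunctive program with counting aggregates. That program evaluates each nested condition over the whole community, and Example~\ref{ex:counter} below shows that the statement is false. We give correct translations, remove the aggregates, and determine when the target can be non-disjunctive.

The answer depends on one parameter. A social condition and the conditions nested in it form a rooted tree, its \emph{shape}. The \emph{excess} of the shape is the least number of nodes missed by two root-to-leaf paths. The condition of Example~\ref{ex:panel} has excess $0$, as does every condition in the examples of \cite{BC08}. Asking in addition for an accountant on the panel gives excess $1$. For ground collections with $n$ agents and size $N$ we prove the following.

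\begin{itemize}
\item Every collection has a one-to-one translation into an aggregate-free disjunctive program of size $O(nN)$, computable in polynomial time (Theorem~\ref{th:disj}). This is also the worst-case size of the program of \cite{BC08}.

\item If the excess is at most $k$, there is a one-to-one translation of size $N^{O(k+1)}$ with no aggregates, no disjunction and no positive recursion (Theorem~\ref{th:normal}). The nesting depth is unrestricted. The construction is randomized with error at most $2^{-N}$, and deterministic for $k=0$.

\item Consider any class of shapes that is closed under node deletion and has unbounded excess. Unless $\coNP\subseteq\NPpoly$, it admits no polynomial-size translation into non-disjunctive programs with stratified aggregates. This holds even if the translation may take unlimited time and need not be one-to-one. Moreover, social model existence is $\Sigma_2^p$-complete for the class (Theorem~\ref{th:lower}).

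\item For each fixed $k\ge5$, excess $k$ admits a deterministic polynomial-time one-to-one translation into normal programs if and only if bipartite Exact Matching is in $\UPcoUP$ (Theorem~\ref{th:em}).
\end{itemize}

The second and third results form a dichotomy (Corollary~\ref{cor:dich}), which is our main result. The inclusion $\coNP\subseteq\NPpoly$ would collapse the polynomial hierarchy to its third level \cite{Yap83}.

Sections~\ref{sec:syntax} and~\ref{sec:sem} recall the language and introduce shapes. Section~\ref{sec:trans} gives the translations, Section~\ref{sec:compl} the lower bounds, and Section~\ref{sec:em} the connection with Exact Matching. Related work and conclusions follow. The proof of the main technical lemma is in the appendix.

\section{Syntax of SOLP Programs and Their Shapes}\label{sec:syntax}

All programs are finite and ground. Agents are identified with the elements of $[n]=\{1,\dots,n\}$. A literal is an atom $a$ or its negation as failure $\naf a$.

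\begin{definition}[\cite{BC08}]
A (well-formed) \emph{social condition} (SC) is either a \emph{member} condition $[\gp_i]\{L\}$ or a \emph{cardinal} condition $[l,h]\{L,s_1,\dots,s_t\}$. Here $L$ is a non-empty set of literals, called the \emph{content}, $0\le l\le h\le n-1$, and $s_1,\dots,s_t$ ($t\ge0$) are SCs. The upper bound of each cardinal $s_i$ is at most $h$.

A \emph{rule} has the form $a\leftarrow B$ or $\okay(a)\leftarrow B$, where $B$ is a conjunction of literals, SCs and negated SCs. A \emph{collection} $C$ consists of $n$ sets of rules $\gp_1,\dots,\gp_n$.
\end{definition}

The \emph{size} $N$ of $C$ is $n$ plus the number of occurrences of atoms in $C$. We omit headless rules. If they are read as requiring a false body, each adds one test to the circuits of Section~\ref{sec:trans}; the lower bounds do not use them.

\begin{definition}
The \emph{shape} of an SC is the rooted tree whose root stands for the SC and whose immediate subtrees are the shapes of $s_1,\dots,s_t$. A member condition has a one-node shape. The \emph{excess} of a rooted tree $T$ is the minimum of $|T\setminus(L_1\cup L_2)|$ over all root-to-leaf paths $L_1,L_2$, possibly equal. The excess of a collection is the largest excess of the shape of one of its SCs, or $0$ if it has none.
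\end{definition}

Thus excess $0$ means at most two leaves. To \emph{delete} a non-root node is to remove it and attach its children to its parent. A non-empty class $\cT$ of rooted trees is \emph{closed} if it is closed under deletion. Examples are the trees of depth at most $d$, the trees with at most $d$ leaves, and the trees of excess at most $d$. A \emph{$\cT$-collection} is a collection in which every SC that occurs as a conjunct of a body, negated or not, has its shape in $\cT$.

A \emph{star} is a tree of depth at most one. The \emph{spider} $Y_m$ is a root with three paths of $m$ nodes attached to it. These trees are the only obstructions to bounded excess.

\begin{lemma}\label{lem:trees}
A closed class of unbounded excess contains all stars or all spiders.
\end{lemma}

\begin{proof}
If the number of leaves is unbounded, every star is obtained by deleting inner nodes and surplus leaves. Otherwise let every tree in the class have at most $d$ leaves. Given $m$, take a tree of excess at least $dm$ and paths $L_1,L_2$ attaining its excess. The tree is covered by at most $d$ root-to-leaf paths, so one of them, $L_3$, has at least $m$ nodes outside $L_1\cup L_2$. By optimality $|L_1\cup L_2|\ge|L_2\cup L_3|$. Subtracting both sides from $|L_1\cup L_2\cup L_3|$ gives
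\[
|L_1\setminus(L_2\cup L_3)|\ \ge\ |L_3\setminus(L_1\cup L_2)|\ \ge\ m,
\]
and the same holds for $L_2$. On each of the three paths keep $m$ nodes that lie on neither of the others, and delete all remaining non-root nodes. Kept nodes from different paths are not ancestors of one another, so the result is $Y_m$.
\end{proof}

\section{Semantics of SOLP Programs}\label{sec:sem}

Let $\hat\gp_i$ be obtained from $\gp_i$ by replacing each rule $\okay(a)\leftarrow B$ with $a\leftarrow a,B$. Let $V$ be the set of labelled atoms $a_i$ such that $a$ occurs in $\hat\gp_i$; note that $|V|\le N$. An \emph{interpretation} is a set $I\subseteq V$. The literal $a$ is true for agent $i$ if $a_i\in I$, and $\naf a$ is true for $i$ otherwise.

\begin{definition}[\cite{BC08}]\label{def:truth}
Fix $I$, an agent $j$ and a set $G\subseteq[n]$.
\begin{enumerate}
\item $[\gp_i]\{L\}$ is \emph{true for $j$ in $G$} if $i\in G$ and all of $L$ is true for $i$.
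\item $[l,h]\{L,s_1,\dots,s_t\}$ is \emph{true for $j$ in $G$} if there is $D\subseteq G\setminus\{j\}$ such that $l\le|D|\le h$, all of $L$ is true for every member of $D$, and each $s_i$ is true for $j$ in some subset of $D$.
\end{enumerate}
An SC is \emph{true for $j$} if it is true for $j$ in $[n]$. Otherwise its negation is true for $j$.
\end{definition}

The preamble of this definition in \cite{BC08} also assumes $j\in G$. That assumption has to be dropped for the recursive clause to apply, since $j\notin D$. Truth is monotone in $G$, so ``in some subset of $D$'' is equivalent to ``in $D$''.

\begin{definition}[\cite{BC08}]\label{def:model}
Let $ST(I)$ be the set of all $a_i$ such that $\hat\gp_i$ has a rule $a\leftarrow B$ whose body is true for $i$. Define $AT(I)$ in the same way, after erasing all SCs and negated SCs from the bodies. Then $I$ is a \emph{social model} if $AT(I)=I$ and $ST(I)=I$.
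\end{definition}

The equation $AT(I)=I$ says that $I$ is a \emph{candidate social interpretation} in the terminology of \cite{BC08}. The wedding example of that paper lists models that do not satisfy it. All our lemmas and theorems hold, with the same proofs, if this equation is dropped.

We next unfold the recursion in Definition~\ref{def:truth}. Fix $I$, $j$ and an SC with shape $T$. For a cardinal node $v$, let $l_v,h_v$ be its bounds and let $A_v$ be the set of agents other than $j$ for which its content is true. For a node $v=[\gp_i]\{L\}$, put $l_v=h_v=1$, and let $A_v$ be $\{i\}$ if $L$ is true for $i$ and empty otherwise.

\begin{definition}
A family $(D_v)_{v\in T}$ is \emph{nested} if $D_v\subseteq A_v$ for all $v$, and $D_v\subseteq D_u$ whenever $v$ is a child of $u$. It is a \emph{witness} if in addition $l_v\le|D_v|\le h_v$ for all $v$.
\end{definition}

By induction on $T$, the SC is true for $j$ in $G$ if and only if it has a witness whose root set is contained in $G$. In particular, it is true for $j$ if and only if it has a witness.

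\section{Translation to Logic Programming without Aggregates}\label{sec:trans}

We use the stable model semantics \cite{GL91}. A \emph{normal} program has neither disjunction nor aggregates. It is \emph{tight} if its positive dependency graph is acyclic.

\begin{definition}
A program $\Pi$ \emph{weakly represents} $C$ if the map $M\mapsto M\cap V$ takes the stable models of $\Pi$ onto the social models of $C$. It \emph{represents} $C$ if this map is also injective.
\end{definition}

The main theorem of \cite{BC08} implies that the program constructed there represents $C$. That program guesses an interpretation and checks the equation $ST(I)=I$, with each SC $s$ replaced by an atom $\rho(s)$. For a condition $s=[l,h]\{L,s_1,\dots,s_t\}$ of agent $j$, this atom is defined by
\[
g(s)(i)\leftarrow L_i,\rho(s_1),\dots,\rho(s_t)\quad(i\ne j),\qquad
\rho(s)\leftarrow l\le\#\mathtt{count}\{i:g(s)(i)\}\le h,
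\]
where $L_i$ is $L$ labelled by $i$.

\begin{example}\label{ex:counter}
Let $\gp_1=\{q\leftarrow[1,2]\{a,[1,2]\{b\}\}\}$, $\gp_2=\{a\leftarrow\}$ and $\gp_3=\{b\leftarrow\}$. No agent has both $a$ and $b$, so the SC is false. The rules above derive the inner $\rho$-atom from $b_3$, and then the outer one from $a_2$. They therefore return $\{q_1,a_2,b_3\}$, which is not a fixpoint of $ST$.

Now let $\gp_1=\{q\leftarrow[1,1]\{a\}\}$, and let $\gp_2$ and $\gp_3$ both consist of the fact $a$. The group $D=\{2\}$ shows that $\{q_1,a_2,a_3\}$ is a social model. The rules above count two agents and miss this model.
\end{example}

Both of our translations pass through Boolean circuits. The next lemma is the saturation technique of Eiter and Gottlob \cite{EG95}, in a form that keeps track of the number of models.

\begin{lemma}\label{lem:circuit}
From a circuit $\varphi(x,z)$ one can compute in polynomial time an aggregate-free disjunctive program of linear size with the following property. Restriction to the atoms $x$ is a bijection from its stable models to the assignments $\alpha$ that satisfy $\forall z\,\varphi(\alpha,z)$. If $z$ is empty, the program is normal and tight.
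\end{lemma}

\begin{proof}
Assume that all gates are constants or binary NAND gates, and let $o$ be the output gate. Each input or gate $g$ has two atoms $g,\bar g$. A constant gate gives the fact $g$ or $\bar g$, according to its value. The other rules are
\[
\begin{array}{llll}
u\leftarrow\naf\bar u, & \bar u\leftarrow\naf u & & \text{for each input $u$ in $x$},\\
u\vee\bar u\leftarrow, & u\leftarrow o, & \bar u\leftarrow o & \text{for each input $u$ in $z$},\\
g\leftarrow\bar a, & g\leftarrow\bar b, & \bar g\leftarrow a,b\quad & \text{for each gate $g=\mathrm{NAND}(a,b)$},
\end{array}
\]
together with $\fail\leftarrow\naf\fail,\naf o$.

A stable model $M$ contains $o$, omits $\fail$, and contains exactly one of $u,\bar u$ for each $u$ in $x$. It thus determines an assignment $\alpha$. Its reduct $R_\alpha$ consists of facts describing $\alpha$ and all the negation-free rules. Let $M_\alpha$ be the closure, under the gate rules, of these facts and of all atoms $u,\bar u$ with $u$ in $z$. Then $M_\alpha$ is a model of $R_\alpha$, and it is contained in every model of $R_\alpha$ that contains $o$. Hence $M=M_\alpha$.

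Suppose that $\varphi(\alpha,\beta)$ is false for some $\beta$. The closure of the atoms describing $\alpha$ and $\beta$ under the gate rules is a model of $R_\alpha$ that is contained in $M_\alpha$ and omits $o$. So no stable model determines $\alpha$. If instead $\varphi(\alpha,\beta)$ is true for every $\beta$, then every model of $R_\alpha$ contains the description of some $\beta$, and therefore contains $o$. Then $M_\alpha$ contains $o$ and is the least model of $R_\alpha$, so it is stable. The last claim is clear from the rules.
\end{proof}

A true SC may have many witnesses, and a false one has none. To obtain a bijection we select one family of sets in either case.

\begin{theorem}\label{th:disj}
Every collection with $n$ agents and size $N$ is represented by an aggregate-free disjunctive program with $O(nN)$ atom occurrences, computable in polynomial time.
\end{theorem}

\begin{proof}
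Let $s$ range over the occurrences of SCs as conjuncts of bodies, negated or not. Encode a family $(D_v)$ for $s$ by a string $y$ with $n$ bits per node. Let $W_s(I,y)$ be a circuit testing whether $y$ is a witness. Since $n$ bits can be added with $O(n)$ gates, these circuits have total size $O(nN)$. Let $\Phi(I,(b_s)_s)$ be a circuit of size $O(N)$ that tests the equations of Definition~\ref{def:model} when each $s$ is given the truth value $b_s$. Define
\[
\varphi\ =\ \Phi\bigl(I,(W_s(I,y_s))_s\bigr)\ \wedge\ \bigwedge_s\Bigl[\bigl(W_s(I,z_s),z_s\bigr)\le_{\rm lex}\bigl(W_s(I,y_s),y_s\bigr)\Bigr].
\]
For each $I$, exactly one $y_s$ satisfies the bracket for all $z_s$, namely the one that maximizes the pair. For this string, $W_s(I,y_s)=1$ if and only if $s$ has a witness. So exactly one tuple $(y_s)_s$ satisfies $\forall(z_s)_s\,\varphi$ if $I$ is a social model, and none does otherwise. Apply Lemma~\ref{lem:circuit} with $x=(I,(y_s)_s)$.
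\end{proof}

To dispense with disjunction we need small circuits that decide whether a witness exists. The idea is to let the two long paths of the shape govern the two sides of a bipartite graph, and to record the sizes of the few remaining groups in edge weights.

\begin{lemma}\label{lem:main}
Let $s$ be an SC of excess at most $k$ in a collection of size $N$. Given an agent $j$ and an interpretation $I$, one can compute in time $N^{O(k+1)}$ a list of pairs $(H,w^*)$ such that:
\begin{enumerate}
\item $H$ is a bipartite multigraph with two sides of equal size at most $2n$, and its edge weights and $w^*$ are non-negative integers less than $(n+1)^{2k+2}$;
\item $s$ is true for $j$ if and only if, for some pair, $H$ has a perfect matching of weight exactly $w^*$.
\end{enumerate}
For $k=0$, the truth of $s$ is decidable in deterministic polynomial time.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
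\end{proof}

\begin{theorem}\label{th:normal}
Every collection of size $N$ and excess at most $k$ is represented by a tight normal program of size $N^{O(k+1)}$. A randomized algorithm running in time $N^{O(k+1)}$ outputs such a program with probability at least $1-2^{-N}$. For $k=0$, a deterministic polynomial-time algorithm does so.
\end{theorem}

\begin{proof}
We test a pair $(H,w^*)$ by the usual determinant method \cite{Lov79,MVV87}. Form the matrix whose $(a,b)$ entry is $\sum_e\xi_eX^{w(e)}$, where $e$ ranges over the edges joining $a$ and $b$, $w(e)$ is the weight of $e$, and $X$ and the $\xi_e$ are indeterminates. Distinct perfect matchings contribute distinct monomials in the $\xi_e$ to the determinant. So the coefficient of $X^{w^*}$ is a non-zero polynomial exactly when there is a perfect matching of weight $w^*$. Its degree is at most $2n$. Substitute for the $\xi_e$ independent uniform integers with $\lceil\log_2 4n\rceil$ bits. By the Schwartz--Zippel lemma \cite{Sch80}, a non-zero coefficient stays non-zero with probability at least $1/2$. The coefficient is then computed by evaluation and interpolation in time $N^{O(k+1)}$.

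Apply this test $3N$ times to each pair given by Lemma~\ref{lem:main}. A false SC is never accepted, and a true one is rejected with probability at most $2^{-3N}$. As there are at most $N$ SCs, we can decide whether a given $I$ is a social model in time $N^{O(k+1)}$ with error at most $N2^{-3N}\le2^{-2N}$.

Now draw the random bits once, as in Adleman's argument \cite{Adl78}. There are at most $2^N$ interpretations, so with probability at least $1-2^{-N}$ these bits give the right answer on all of them. With $C$ and the bits fixed, the computation can be converted in time $N^{O(k+1)}$ into a circuit with input $I$. Apply Lemma~\ref{lem:circuit} with $z$ empty. For $k=0$, use the deterministic test of Lemma~\ref{lem:main} instead.
\end{proof}

One could also change the semantics, by requiring $D$ in Definition~\ref{def:truth} to consist of \emph{all} agents of $G\setminus\{j\}$ that satisfy $L$, and evaluating nested conditions in $D$. Social models would then be recognized by circuits of size $O(nN)$, and Lemma~\ref{lem:circuit} would give a tight normal program directly. The first collection of Example~\ref{ex:counter} would remain a counterexample to the translation of \cite{BC08}. We keep to the published definition.

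\section{Complexity Results}\label{sec:compl}

Call a language of ground programs \emph{checkable} if one can decide in polynomial time whether a given set of atoms is a stable model of a given program. Normal programs are checkable. So are non-disjunctive programs with stratified aggregates \cite{DLPA03}, the target language of \cite{BC08}: one evaluates the aggregates and negative literals in the given set and computes the least model of the reduct. We also consider the following problem.

\medskip
\noindent PROBLEM $SOS(\cT)$:
\begin{description}
\item[Instance:] A $\cT$-collection $C$.
\item[Question:] Does $C$ have a social model?
\end{description}

Our reductions use collections of a single form. Let $G$ be a finite set of \emph{items}, some of which are \emph{switchable}. There is one agent for each item, and one more agent called the \emph{observer}. The program of an item contains some facts, called its \emph{tags}. It also contains the rule $\okay(\on)\leftarrow$ if the item is switchable, and the fact $\on$ otherwise. The program of the observer is
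\[
q\leftarrow B,\qquad f\leftarrow\naf f,\naf q,
\]
where $B$ is a conjunction of cardinal SCs and negated cardinal SCs. For a set $O\subseteq G$ containing all non-switchable items, let $I_O$ consist of all the tags, the atoms $\on_i$ for $i\in O$, and the observer's atom $q$.

\begin{lemma}\label{lem:observer}
The social models of this collection are exactly the sets $I_O$ in which $B$ is true for the observer.
\end{lemma}

\begin{proof}
In a fixpoint of $ST$, the rule for $f$ forces $f$ to be false and $q$ to be true. So $B$ is true, and the programs of the items force the form $I_O$. Conversely, every $I_O$ is a fixpoint of $AT$, and it is a fixpoint of $ST$ when $B$ is true.
\end{proof}

Fix $m$ with $1\le m\le|G|$. Let $\tau$ be a map defined on $G$ and $X$ a multiset of $m$ values. Write $\tau(D)$ for the multiset of values of $\tau$ on $D$. We use two kinds of nested conditions, each time with fresh tags.

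\begin{itemize}
\item The \emph{fan} for $(\tau,X)$ consists of one condition $[\mu,m]\{\mathit{eq}_x\}$ for each distinct value $x$ of $X$, where $\mu$ is its multiplicity. Item $i$ has the tag $\mathit{eq}_x$ if $\tau(i)=x$.

\item Let the values lie in $\mathbb Z^d$, ordered lexicographically, and list $X$ as $x_1\le\dots\le x_m$. The \emph{leg} for $(\tau,X)$ is the path-shaped condition
\[
[m,m]\{\mathit{ge}_1,[m-1,m]\{\mathit{ge}_2,\ \dots\ [1,m]\{\mathit{ge}_m\}\dots\}\}.
\]
Item $i$ has the tag $\mathit{ge}_t$ if $\tau(i)\ge x_t$.
\end{itemize}

Fans and legs will be nested directly in a condition $[m,m]\{\on,\dots\}$. All upper bounds then equal $m$, so the result is well-formed. A leg imposes only inequalities, but a linear relation among the values turns them into equalities.

\begin{lemma}\label{lem:rigid}
Let $D\subseteq G$ with $|D|=m$.
\begin{enumerate}
\item All conditions of the fan for $(\tau,X)$ are true in $D$ if and only if $\tau(D)=X$.
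\item Let $\tau_1,\tau_2,\tau_3:G\to\mathbb Z^d$ satisfy $\tau_1+\tau_2+\tau_3=0$. Let $X_1,X_2,X_3$ be multisets of size $m$ whose $3m$ elements sum to $0$. The three legs for $(\tau_c,X_c)$, $c=1,2,3$, are all true in $D$ if and only if $\tau_c(D)=X_c$ for all $c$. The same holds if the truth of the third leg is replaced by the assumption $\tau_3(D)=X_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The fan says that each value occurs in $\tau(D)$ at least as often as in $X$. Both multisets have size $m$, which gives (1).

The sets $\{i\in D:\tau(i)\ge x_t\}$ decrease with $t$ and have at most $m$ elements. So a leg is true in $D$ exactly when the $t$-th of these sets has at least $m-t+1$ elements, for every $t$. Equivalently, the $t$-th smallest element of $\tau(D)$ is at least $x_t$, for every $t$. This holds in particular if $\tau(D)=X$. If it holds for all three pairs, add the $3m$ inequalities. Both sides sum to $0$ and the order is compatible with addition, so each inequality is an equality.
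\end{proof}

An instance of \emph{three-dimensional matching} is a set $E\subseteq U_1\times U_2\times U_3$, where the $U_j$ are disjoint sets of the same size $r\ge1$. A \emph{perfect matching} is a set $F\subseteq E$ covering each element exactly once. Deciding whether one exists is NP-complete \cite{GJ79}. Given also $E_1\subseteq E$, it is $\Pi_2^p$-complete to decide whether every subset of $E_1$ equals $F\cap E_1$ for some perfect matching $F$ \cite{McL84}.

\begin{lemma}\label{lem:3dm}
Let $E$ be an instance in which every element lies in some triple, and let
$G=E\times\{1,2,3\}\times\{\mathrm{in},\mathrm{out}\}$. For $F\subseteq E$, let $D_F$ consist of the in-items of the triples in $F$ and the out-items of the other triples. One can construct in polynomial time tags and an SC $s$ such that, for every $O$, $s$ is true for the observer in $I_O$ if and only if $D_F\subseteq O$ for some perfect matching $F$. The shape of $s$ can be chosen to be a star or to be a spider.
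\end{lemma}

\begin{proof}
Identify $U_1\cup U_2\cup U_3$ with $\{5,10,\dots,15r\}$. Give the triples $e=(e_1,e_2,e_3)$ distinct numbers $\nu(e)\in\{1,\dots,|E|\}$. Read $j\in\{1,2,3\}$ cyclically, and put
\[
(\delta_1,\delta_2,\delta_3)=(1,1,-2),\qquad a_{e,j}=(15r+5)\nu(e)+j,\qquad b_{e,j}=-a_{e,j+1}-e_j.
\]
Then $a_{e,j+1}-a_{e,j}=\delta_j$. The numbers $a_{e,j}$ are distinct. So are the numbers $b_{e,j}$: dividing $-b_{e,j}$ by $15r+5$ gives the quotient $\nu(e)$, and the remainder modulo $5$ determines $j$. Define $\tau=(\tau_1,\tau_2,\tau_3)$ by
\[
\tau(e,j,\mathrm{in})=(a_{e,j},\ b_{e,j},\ e_j+\delta_j),\qquad
\tau(e,j,\mathrm{out})=(a_{e,j+1},\ b_{e,j},\ e_j).
\]
The coordinates of every item sum to $0$.

Let $m=3|E|$. Let $X_1$ consist of the $a_{e,j}$ and $X_2$ of the $b_{e,j}$. For each $j$ and each $u\in U_j$, put into $X_3$ one copy of $u+\delta_j$ and $\deg(u)-1$ copies of $u$, where $\deg(u)$ is the number of triples containing $u$. The $6r$ numbers $u$ and $u+\delta_j$ are distinct. Each $X_c$ has size $m$. The total of the three multisets is the sum of all coordinates of all out-items plus $r(\delta_1+\delta_2+\delta_3)$, which is $0$.

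Let $s$ be $[m,m]\{\on,\dots\}$ with either the three fans or the three legs for $(\tau_c,X_c)$ nested in it. By Lemma~\ref{lem:rigid}, $s$ is true in $I_O$ exactly when some $D\subseteq O$ has $\tau_c(D)=X_c$ for $c=1,2,3$.

View an item as an edge joining its first two coordinates. The six items of a triple form a hexagon whose edges are alternately in-items and out-items, and different hexagons are disjoint. The equations for $c=1,2$ say that $D$ is a perfect matching of each hexagon, that is, $D=D_F$ for some $F\subseteq E$. The equation for $c=3$ then says that each element lies in exactly one triple of $F$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\cT$ be a closed class of unbounded excess.
\begin{enumerate}
\item[(a)] $SOS(\cT)$ is $\Sigma_2^p$-complete.
\item[(b)] The $\cT$-collections are weakly represented by polynomial-size programs of some checkable language if and only if $\coNP\subseteq\NPpoly$.
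\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(1. Membership).} Guess $I$, determine the truth of each SC with an NP oracle, and check Definition~\ref{def:model}.

\emph{(2. Hardness).} Let $E_1\subseteq E$ be given. We may assume that every element lies in a triple, since otherwise there is no perfect matching and the instance is trivial. By Lemma~\ref{lem:trees}, the condition $s$ of Lemma~\ref{lem:3dm} can be chosen with its shape in $\cT$. For each $e\in E_1$, make the two items $(e,1,\mathrm{in})$ and $(e,1,\mathrm{out})$ switchable and give them a fresh tag $\mathit{sw}_e$. Let $C(E,E_1)$ be the $\cT$-collection with
\[
B\ =\ \naf s\ \wedge\ \bigwedge_{e\in E_1}[1,2]\{\on,\mathit{sw}_e\}.
\]
By Lemmas~\ref{lem:observer} and~\ref{lem:3dm}, its social models are the sets $I_O$ such that $O$ meets every switchable pair and contains no $D_F$ with $F$ a perfect matching.

If such an $O$ exists, we may shrink it until it contains exactly one item of each pair. Sets $O$ of the latter kind correspond to the subsets $S=\{e\in E_1:(e,1,\mathrm{in})\in O\}$ of $E_1$, and for them $D_F\subseteq O$ holds exactly when $F\cap E_1=S$. So $C(E,E_1)$ has a social model if and only if some subset of $E_1$ differs from $F\cap E_1$ for every perfect matching $F$. This is the complement of the $\Pi_2^p$-complete problem above, and (a) follows.

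\emph{(3. Size).} Suppose that polynomial-size weak representations exist in a checkable language. For each $r$, let $E=U_1\times U_2\times U_3$ and let $\Pi_r$ weakly represent $C(E,E)$. Its size is polynomial in $r$. Given an instance $E'\subseteq E$, put
\[
O=G\setminus\{(e,1,\mathrm{in}):e\in E\setminus E'\}.
\]
This set meets every switchable pair, and $D_F\subseteq O$ exactly when $F\subseteq E'$. Hence $E'$ has no perfect matching if and only if $\Pi_r$ has a stable model $M$ with $M\cap V=I_O$. With $\Pi_r$ as advice, such an $M$ can be guessed and checked in polynomial time. Thus a coNP-complete problem is in $\NPpoly$.

Conversely, suppose that $\coNP\subseteq\NPpoly$. Then both the truth and the falsity of an SC are recognized by nondeterministic circuits of polynomial size. So for every $C$ there is a polynomial-size circuit $\varphi(I,y)$ such that $I$ is a social model exactly when $\exists y\,\varphi(I,y)$. Lemma~\ref{lem:circuit}, with $x=(I,y)$ and $z$ empty, gives a normal program that weakly represents $C$.
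\end{proof}

\begin{corollary}\label{cor:dich}
Assume that $\coNP\not\subseteq\NPpoly$. For a closed class $\cT$ the following are equivalent.
\begin{enumerate}
\item $\cT$ has bounded excess.
\item The $\cT$-collections are represented by tight normal programs of polynomial size.
\item The $\cT$-collections are weakly represented by ground non-disjunctive programs with stratified aggregates of polynomial size.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{th:normal} gives (1)$\Rightarrow$(2). The implication (2)$\Rightarrow$(3) is immediate, and Theorem~\ref{th:lower}(b) gives (3)$\Rightarrow$(1).
\end{proof}

Under this assumption, bounding the depth (even by one) or the number of leaves (even by three) is not enough to avoid disjunction, whereas bounding both is enough.

Theorem~\ref{th:lower}(a) also shows that the NP upper bound claimed in \cite[Section~6]{BC08} for arbitrary collections fails unless $\NP=\coNP$. The bound remains valid under Definition~\ref{def:model} when no SC is negated. Indeed, $ST(I)\subseteq AT(I)$ always holds, and in that case $I\subseteq ST(I)$ can be certified by witnesses.

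\section{Social Models and Exact Matching}\label{sec:em}

We now determine what it takes to remove the randomness from Theorem~\ref{th:normal}.

\medskip
\noindent PROBLEM $BEM$ (bipartite Exact Matching \cite{PY82}):
\begin{description}
\item[Instance:] A bipartite graph with red and blue edges, and an integer $t$.
\item[Question:] Is there a perfect matching with exactly $t$ red edges?
\end{description}

Recall that UP is the class of languages accepted by nondeterministic polynomial-time machines with at most one accepting computation on each input.

\begin{lemma}\label{lem:grid}
From an instance of $BEM$ one can construct in polynomial time a set $G$ of items, their tags, and an SC $s$ of excess at most $5$, such that $s$ is true for the observer in $I_G$ if and only if the instance is positive.
\end{lemma}

\begin{proof}
After disposing of trivial instances, assume that both sides of the graph are copies of $[r]$, $r\ge1$, and that $0\le t\le r$. For $i,j\in[r]$, take in $\mathbb Z^3$ the \emph{sources} $(i,0,0)$, the \emph{sinks} $(r+1,j,1)$, and the \emph{inner points} $(i,j,0)$ and $(i,j,1)$. The items are arcs of five types:
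\begin{itemize}
\item \emph{north} arcs $(i,j-1,0)\to(i,j,0)$ and \emph{east} arcs $(i,j,1)\to(i+1,j,1)$, for $i,j\in[r]$;
\item a \emph{loop} at every inner point;
\item a \emph{red} or \emph{blue} arc $(i,j,0)\to(i,j,1)$ for every edge $ij$ of that colour.
\end{itemize}
For an arc $p\to p'$ put $(\tau_1,\tau_2,\tau_3)=(p,-p',p'-p)$. Let $m=2r^2+r\le|G|$. Let $X_1$ consist of the sources and inner points, and $X_2$ of the negatives of the inner points and sinks. Let $Z$ be the multiset of $m$ types with multiplicities
\[
\text{north: }\tfrac{r(r+1)}2,\qquad\text{east: }\tfrac{r(r+1)}2,\qquad\text{loop: }r^2-r,\qquad\text{red: }t,\qquad\text{blue: }r-t.
\]
The type of an arc determines $\tau_3$, so $Z$ determines a multiset $X_3$ of displacements. Their sum is $\bigl(\tfrac{r(r+1)}2,\tfrac{r(r+1)}2,r\bigr)$, which equals the sum of the sinks minus the sum of the sources. Hence $X_1,X_2,X_3$ have total $0$.

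Let $s$ be $[m,m]\{\on,\dots\}$ with the legs for $(\tau_1,X_1)$ and $(\tau_2,X_2)$ and the fan for $(\text{type},Z)$ nested in it. Its excess is at most $5$. By Lemma~\ref{lem:rigid}, $s$ is true exactly when some set $D$ of arcs has type multiset $Z$, leaves each source and inner point once, and enters each inner point and sink once.

The loops are the only directed cycles. Such a set $D$ therefore consists of $r$ disjoint paths from the sources to the sinks, together with loops. A path from $(i,0,0)$ to $(r+1,j,1)$ uses exactly one coloured arc, and this arc comes from an edge $ij$. These edges form a perfect matching with $t$ red edges.

Conversely, a perfect matching $i\mapsto\pi(i)$ with $t$ red edges gives $r$ disjoint paths of this kind. They use $\sum_i\pi(i)=r(r+1)/2$ north arcs and $\sum_i(r+1-i)=r(r+1)/2$ east arcs. Adding the loops at the unused inner points gives a set of $m$ arcs with the required degrees, and so with exactly $r^2-r$ loops.
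\end{proof}

\begin{theorem}\label{th:em}
For each fixed $k\ge5$ the following are equivalent.
\begin{enumerate}
\item $BEM\in\UPcoUP$.
\item A deterministic polynomial-time algorithm maps each collection of excess at most $k$ to a tight normal program that represents it.
\item The same holds with some checkable language as the target.
\end{enumerate}
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). Each pair $(H,w^*)$ of Lemma~\ref{lem:main} becomes an instance of $BEM$ by a standard subdivision. Replace an edge of weight $w$ by a path with $2w+3$ edges, colour $w$ of its odd-numbered edges red, and colour the others blue. A perfect matching uses either all odd-numbered or all even-numbered edges of each path, which corresponds to using or not using the original edge. For fixed $k$, deciding whether $I$ is a social model of $C$ thus takes polynomially many queries to $BEM$.

By (1), each query has exactly one valid pair of an answer and a certificate. Guessing these pairs gives a nondeterministic polynomial-time machine with one accepting computation if $I$ is a social model, and none otherwise. Given $C$, convert the machine into a circuit $\varphi(I,y)$, where $y$ lists the nondeterministic choices and unused bits of $y$ must be zero. Apply Lemma~\ref{lem:circuit} with $x=(I,y)$ and $z$ empty.

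(2)$\Rightarrow$(3) is immediate.

(3)$\Rightarrow$(1). Take the items and the condition $s$ of Lemma~\ref{lem:grid}, with no item switchable. By Lemma~\ref{lem:observer}, the collection with $B=s$ has exactly one social model if the instance is positive, and none otherwise. Computing its translation, guessing a set of atoms and checking stability shows that $BEM\in\mathrm{UP}$. The choice $B=\naf s$ shows that $BEM\in\mathrm{coUP}$.
\end{proof}

A recent preprint of Du \cite{Du26} announces that $BEM$ is in P. None of our proofs depends on it. Together with Theorem~\ref{th:em}, that result would give a deterministic polynomial-time translation into tight normal programs for every fixed excess.

\section{Related Work}

\paragraph{Social Logic Programming.}
The language and the goal of a one-to-one translation are due to Buccafurri and Caminiti \cite{BC08}, who build on the joint fixpoint semantics of Buccafurri and Gottlob \cite{BG02}. A variant based on stable models was proposed in \cite{BCL08} and is not treated here. We know of no earlier correction of the translation of \cite{BC08}, and of no earlier classification of social conditions by shape.

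\paragraph{Translations in Answer Set Programming.}
Theorem~\ref{th:disj} rests on saturation \cite{EG95}, which Eiter and Polleres \cite{EP06} developed into a general way of combining a guess with a coNP check. Alviano, Faber and Gebser \cite{AFG15} use disjunction to rewrite recursive non-monotone aggregates. Alviano and Faber \cite{AF13} identify convexity as the complexity boundary for generalized atoms that can be evaluated in polynomial time. The boundary found here has a different cause: the semantics involves no minimality test, and the hard task is to evaluate a single condition. Ruling out compact representations through non-uniform complexity classes is the method of \cite{GKPS95,CDLS00}.

\paragraph{Selection under Quotas.}
Bredereck et al.\ \cite{BFILS18} and Celis, Huang and Vishnoi \cite{CHV18} study committees with lower and upper quotas on given groups. A change from two to three overlapping classifications produces hardness there, as it does for matroid intersection. In our setting all the subgroups are chosen, upper bounds apply only to the chosen sets, and a path supplies just a chain of covering constraints. The alternating cycles in Lemma~\ref{lem:3dm}, and the use of a fixed total to force equalities, follow the classical reductions for three-dimensional and numerical matching \cite{GJ79}.

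\paragraph{Exact Matching.}
The problem was posed in \cite{PY82}, and its randomized solution is classical \cite{Lov79,MVV87}. Lassota and Ligthart \cite{LL25} relate it to matching integer programs with a fixed number of additional constraints. Lemmas~\ref{lem:main} and~\ref{lem:grid} give a similar equivalence for social conditions of bounded excess.

\section{Conclusions and Future Work}

Ground SOLP collections translate one-to-one into aggregate-free disjunctive programs. For closed classes of shapes, and assuming $\coNP\not\subseteq\NPpoly$, disjunction can be avoided at polynomial size exactly when the excess is bounded. In that case tight normal programs suffice, so stratified aggregates do not enlarge the translatable classes.

Theorem~\ref{th:normal} compiles a matching algorithm into a program, and we do not claim that the result is practical. Smaller direct encodings for two leaves would be useful. We also leave open the best dependence of the exponent on $k$, and the corresponding classification for programs with variables.

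\appendix
\section{Proof of Lemma~\ref{lem:main}}\label{app}

Let $T$ be the shape of $s$. Here a node counts as its own ancestor. Replace each $A_v$ by the intersection of the sets $A_u$ over the ancestors $u$ of $v$, and each $h_v$ by the minimum of the corresponding $h_u$. This does not change the witnesses. If now $l_v>h_v$ for some $v$, then $s$ is false and we output the empty list. Assume otherwise.

By trying all pairs of leaves, find root-to-leaf paths $L_1,L_2$ that miss at most $k$ nodes. Let $b$ be their last common node, and put
\[
Q_0=L_1\cap L_2,\qquad Q_1=L_1\setminus Q_0,\qquad Q_2=L_2\setminus Q_0.
\]
Let $K$ consist of the root, $b$, the nodes outside $L_1\cup L_2$, and the parents of those outside nodes. Then $|K|\le2k+2$. Every node outside $K$ lies in $Q_0\cup Q_1\cup Q_2$ and has at most one child. Write $\kappa(v)$ for the nearest ancestor of $v$ in $K$.

\paragraph{Step 1: upper bounds matter only on $K$.}
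Call a nested family \emph{relaxed} if it satisfies all lower bounds and the upper bounds at the nodes of $K$. Every witness is relaxed. Conversely, from a relaxed family $(E_v)$ we construct a witness $(D_v)$ with $D_v\subseteq E_v$, working from the leaves upwards.

For $v\in K$ put $D_v=E_v$. For $v\notin K$, let $D'$ be the set already chosen for the child of $v$, or $\emptyset$ if $v$ is a leaf. Choose $D_v$ with
\[
D'\subseteq D_v\subseteq E_v,\qquad |D_v|=\max(l_v,|D'|).
\]
This is possible because $D'\subseteq E_v$ and $|E_v|\ge l_v$. Moreover $|D_v|\le h_v$, because $l_v\le h_v$ and upper bounds do not increase from parent to child. So $s$ is true if and only if a relaxed family exists.

To \emph{fill} a nested family is to replace each $E_v$ by $E_{\kappa(v)}\cap A_v$. This can only enlarge the sets, and it leaves those at $K$ unchanged. The family stays nested, since a child $v\notin K$ of a node $u$ has $\kappa(v)=\kappa(u)$ and $A_v\subseteq A_u$.

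\paragraph{Step 2: separating the common part of the paths.}
A \emph{two-path problem} is specified by
\begin{itemize}
\item a set $G$ of agents and a vector $\gamma\in\{0,\dots,n\}^K$;
\item a node $c\in K$ and two downward paths $R_1,R_2$, possibly empty, that start at different children of $c$;
\item integers $\lambda_v$ for $v\in R_1\cup R_2$.
\end{itemize}
A \emph{solution} is a nested family $(E_v)_{v\in T}$ of subsets of $G$ such that $|E_u|=\gamma_u$ for $u\in K$ and $|E_v|\ge\lambda_v$ for $v\in R_1\cup R_2$.

We claim that a relaxed family exists if and only if there are $\alpha,\beta\in\{0,\dots,n\}^K$, with $l_u\le\alpha_u+\beta_u\le h_u$ for all $u\in K$, for which both of the following problems have solutions:
\[
\begin{array}{c|cccccc}
 & G & \gamma & c & R_1 & R_2 & \lambda_v\\ \hline
\text{(I)} & A_b & \alpha & b & Q_1 & Q_2 & l_v\\
\text{(II)} & [n]\setminus A_b & \beta & \text{root} & Q_0\setminus\{\text{root}\} & \emptyset & l_v-\alpha_{\kappa(v)}
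\end{array}
\]

Given a relaxed family, fill it and intersect its sets with $A_b$ and with $[n]\setminus A_b$. Let $\alpha$ and $\beta$ be the resulting sizes on $K$. For $v\in Q_1\cup Q_2$ we have $E_v\subseteq A_b$, so the first family solves (I). For $v\in Q_0$ we have $A_b\subseteq A_v$, so $E_v\cap A_b=E_{\kappa(v)}\cap A_b$ has exactly $\alpha_{\kappa(v)}$ elements. Hence the second family solves (II).

Conversely, fill a solution of (I). It remains a solution, and its set at each $v\in Q_0$ now has exactly $\alpha_{\kappa(v)}$ elements. Its union, node by node, with a solution of (II) is nested. The union meets the bounds on $K$ by the choice of $\alpha$ and $\beta$, the lower bounds on $Q_1\cup Q_2$ by (I), and the lower bounds on $Q_0\setminus\{\text{root}\}$ by (II). This proves the claim.

\paragraph{Step 3: a graph for a two-path problem.}
Put $m=\gamma_c$. If some $\lambda_v$ exceeds $m$ there is no solution, so assume that none does. Call $S\subseteq T$ \emph{admissible for} $i\in G$ if $S$ is closed under taking ancestors and $i\in A_v$ for all $v\in S$. Through the equivalence $i\in E_v\Leftrightarrow v\in S_i$, a nested family of subsets of $G$ is the same as a choice of an admissible set $S_i$ for every $i\in G$. An ancestor-closed set is determined by an initial part of $L_1$, an initial part of $L_2$ and a set of missed nodes. There are thus at most $2^k(|T|+1)^2$ such sets.

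Fix a bijection $\nu:K\to\{0,\dots,|K|-1\}$, and put
\[
w(S)=\sum_{u\in S\cap K}(n+1)^{\nu(u)},\qquad w_\gamma=\sum_{u\in K}\gamma_u(n+1)^{\nu(u)}.
\]
The digits of $\sum_iw(S_i)$ in base $n+1$ are the numbers $|E_u|$, $u\in K$. So the size requirements on $K$ are equivalent to $\sum_iw(S_i)=w_\gamma$.

Let $T_2$ be the subtree rooted at the first node of $R_2$, or $\emptyset$ if $R_2$ is empty. The two sides of the graph are
\[
\{x_1,\dots,x_m\}\cup\{i^-:i\in G\}\qquad\text{and}\qquad\{y_1,\dots,y_m\}\cup\{i^+:i\in G\}.
\]
For every $i\in G$ and every $S$ admissible for $i$, insert these edges:
\begin{itemize}
\item if $c\notin S$, an edge $i^-i^+$ of weight $w(S)$;
\item if $c\in S$, an edge $x_pi^+$ of weight $w(S\setminus T_2)$ for each $p\in[m]$ with $\{v\in R_1:\lambda_v\ge p\}\subseteq S$;
\item if $c\in S$, an edge $i^-y_p$ of weight $w(S\cap T_2)$ for each $p\in[m]$ with $\{v\in R_2:\lambda_v\ge p\}\subseteq S$.
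\end{itemize}
We show that the problem has a solution exactly when this graph has a perfect matching of weight $w_\gamma$.

Given a solution, the sets $E_v$ with $v\in R_1$ form a chain inside $E_c$. Enumerate the $m$ agents of $E_c$ so that each of these sets is an initial segment. If $i$ is the $p$-th agent, then $i\in E_v$ for every $v\in R_1$ with $\lambda_v\ge p$. So $S_i$ supplies an edge $x_pi^+$, which we select. A second enumeration, made for $R_2$, selects edges $i^-y_p$ in the same way. For $i\notin E_c$ select the edge $i^-i^+$ supplied by $S_i$. The selected edges form a perfect matching of weight $\sum_iw(S_i)=w_\gamma$.

Conversely, take a perfect matching of weight $w_\gamma$. If it contains an edge $i^-i^+$, let $S_i$ be the set that supplied it. Otherwise it contains edges $x_pi^+$ and $i^-y_{p'}$, supplied by sets $S$ and $S'$, and we put
\[
S_i=(S\setminus T_2)\cup(S'\cap T_2).
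\]
This set is admissible: an ancestor of a node of $T_2$ either lies in $T_2$ or is an ancestor of $c$, and in the latter case it lies in $S\setminus T_2$. The matching edges at agent $i$ have total weight $w(S_i)$, so the sizes on $K$ are correct. Since $R_1\cap T_2=\emptyset$, a node $v\in R_1$ with $\lambda_v\ge1$ belongs to $S_i$ for each of the agents matched to $x_1,\dots,x_{\lambda_v}$. Since $R_2\subseteq T_2$, the same holds for $v\in R_2$ and $y_1,\dots,y_{\lambda_v}$. So we have a solution.

\paragraph{Step 4: the list.}
Problem (II) has only one path, and we decide it directly. Let $v_1,\dots,v_t$ be the nodes of $R_1$ in downward order, and let $d_i$ be the number of them with $i\in A_{v_p}$. A filled nested family is determined by the sets $J_i=S_i\cap K$. These can be chosen independently for different agents, among the intersections of admissible sets with $K$. In a filled family,
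\[
|E_{v_p}|=|\{i\in G: d_i\ge p\text{ and }\kappa(v_p)\in J_i\}|.
\]
Process the agents in order of non-increasing $d_i$, and maintain the set of all attainable sums of the characteristic vectors of the sets $J_i$ chosen so far. There are at most $(n+1)^{|K|}$ such sums. For each $p$, at the moment when exactly the agents with $d_i\ge p$ have been processed, discard the sums whose coordinate $\kappa(v_p)$ is less than $\lambda_{v_p}$. Filling preserves solutions, so (II) has a solution exactly when $\beta$ is among the final sums. This takes time $N^{O(k+1)}$.

Now go through the at most $(n+1)^{4k+4}$ pairs $(\alpha,\beta)$ of Step~2. Whenever (II) has a solution and $l_v\le\alpha_b$ for all $v\in Q_1\cup Q_2$, add to the list the graph of Step~3 for (I), with $w^*=w_\alpha$. Each side of this graph has $\alpha_b+|A_b|\le2n$ vertices, and its weights and $w^*$ are less than $(n+1)^{|K|}$. By Steps 1--3 the list has the required properties.

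\paragraph{Step 5: excess zero.}
If $k=0$, no node other than $b$ has two children. The first argument of Step~1 then shows that all upper bounds except the one at $b$ can be dropped. We may therefore take $E_v=A_v$ at the proper ancestors of $b$, where it remains to test $|A_v|\ge l_v$. On the subtree rooted at $b$, apply Step~3 to problem (I) with $K=\{b\}$, for each $\alpha_b\in\{l_b,\dots,h_b\}$. The edges at the vertices $x_p$ now have weight $1$ and all others have weight $0$, so every perfect matching has the required weight. Ordinary bipartite matching thus decides the truth of $s$ in deterministic polynomial time. \qed

\end{document}
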